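# Recurrent neural networks need exactly four neurons to approximate continuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ReLU recurrent neural network (RNN) can converge uniformly, as it runs, to any prescribed continuous function on $[-1,1]$. How many neurons does this take? Abadie, Hutter and Bölcskei use 5320. Huang, Pang and Ye, who give the first step its own bias, place the minimum between three and seven. We prove that this minimum is four. One fixed four-neuron recurrence serves all targets, and the target enters only through the initialization and an output offset. With three neurons, the attainable limits form a meagre subset of $C([-1,1])$, even if the weights are arbitrary real numbers, the states are unbounded, and the convergence is arbitrarily slow.

## 1 Introduction

The paper [1] proves that every continuous $f:[-1,1]\to\mathbb R$ is the uniform limit of the outputs of one ReLU RNN, extending a result of [6] on polynomials. The hidden dimension is at most 5320, whatever $f$ is. There is therefore a smallest dimension with this property.

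If a new feedforward network may be chosen for each tolerance, the minimal width is two [4]. A fixed RNN has more to do. It must retain the input, read an infinite description of $f$, and keep its output accurate at every late step. The best bounds we know of are those of Huang, Pang and Ye [5]. They show that seven neurons suffice, or eight in the bias convention of [1], and that two neurons cannot converge to $x^2$. In this paper, we improve both bounds until they meet.

Our construction stores a program in real parameters, as in [7, 1, 5], but it has no room to simulate a machine. The input and the program share one scalar recurrence, in which the program occupies a strongly expanding direction. We analyze it near its anti-integrable limit [2] and steer it by overlapping contractions, the mechanism behind the blenders of [3].

The lower bound starts, like that of [5], from the returns of the state to the faces of the orthant. With three neurons these returns can be chaotic. Our main step is to show that convergence to a generic function forces the network to have a one-parameter symmetry. The symmetry then bounds the variation of the limit.

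## 2 The Approximation Paradigm at Fixed Hidden Dimension

**Definition 2.1** (RNN [1, 5])**.** Let $\rho(z):=\max(z,0)$ act componentwise. An RNN of hidden dimension $m$ maps $x\in[-1,1]$ to the states $h_t\in\mathbb R^m$ and outputs $y_t\in\mathbb R$ given by
$$h_0=\rho(A_xx+b_0),\qquad h_{t+1}=\rho(A_hh_t+b_h),\qquad y_t=A_oh_t+b_o .$$
We write $\mathcal L_m$ for the set of uniform limits $\lim_t y_t$ of such networks.

This is the convention of [5]. In [1] the biases are tied, $b_0=b_h$, which gives a class $\mathcal L_m^{\rm tied}$. As observed in [1, 5], a constant neuron can supply the difference $b_h-b_0$, so
$$\mathcal L_m^{\rm tied}\subseteq\mathcal L_m\subseteq\mathcal L^{\rm tied}_{m+1}.$$

## 3 Main Results

**Theorem 3.1.** *We have $\mathcal L_4=C([-1,1])$. Moreover, $A_h,b_h,A_o$ can be chosen independently of the target, and for each target the states are bounded uniformly in $t$ and $x$.*

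*Sketch of the proof.* Three neurons run a recurrence in which the program shrinks, moves and re-expands a copy of $x$. Two of them are occasionally clipped by a small amount, and the recurrence erases the disturbance within two steps. The fourth neuron accumulates the clipped amounts with opposite signs. These amounts are hinge functions of $x$, and they sum to $f$. The full proof is in Section 4. ∎

**Theorem 3.2.** *The set $\mathcal L_3$ is meagre in $C([-1,1])$.*

*Sketch of the proof.* For a generic target, new breakpoints must appear after arbitrarily long stretches of affine dynamics. We classify these stretches in Appendix A. In each case $f$ has bounded variation on some interval, which a generic function does not. The full proof is in Section 5. ∎

The resulting bounds on the smallest universal hidden dimension are as follows.

| Convention | [1] | [5] | This paper |
|---|---|---|---|
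| Free initial bias | $\le5320$ | between 3 and 7 | **exactly 4** |
| Tied biases | $\le5320$ | between 3 and 8 | 4 or 5 |

We do not decide between 4 and 5 for tied biases, and we claim no convergence rate.

## 4 A four-neuron construction

### 4.1 The network

We will choose $\gamma<1$ close to $1$, then $L$ large, and finally two thresholds $M,N$. The state $(u,v,w,e)$ is updated by
$$u'=\rho\big(L(u+v-M)\big),\qquad v'=\rho(\hat v),\qquad w'=\rho(\hat w),\qquad e'=\rho(e+v-w-\hat v+\hat w),$$
where $\hat v:=M-1-0.9u+\gamma(N-w)$ and $\hat w:=N-u$. The output is $e+v-w-H$, and we initialize $e$ so that $y_0=0$. All other quantities will be bounded, so $e$ is never clipped if $H$ is large. Each step then changes the output by $\rho(-\hat v)-\rho(-\hat w)$.

If $v$ and $w$ are not clipped, then $w_t=N-u_{t-1}$ and $v_t=M-P_t$, where
$$P_t:=1+0.9u_{t-1}-\gamma u_{t-2},\qquad u_{t+1}=\rho\big(L(u_t-P_t)\big).$$

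### 4.2 Blocks

We use orbits whose zeros are four or six steps apart. An *$n$-block*, for $n\in\{4,6\}$, is a solution of
$$u_0=u_n=0,\qquad u_t-P_t=u_{t+1}/L\quad(1\le t\le n,\ t\ne n-1).\tag{1}$$
It is a piece of an orbit provided $u_1,\dots,u_{n-1},u_{n+1}>0$ and $u_{n-1}<P_{n-1}$.

For $L=\infty$, the system (1) is triangular and determines the block from $P_1$. A 4-block then maps $P_1$ to $P_5$ with slope $-\gamma^2$. Let $s_\gamma$ be the fixed point of this map, and call $\sigma:=s_\gamma-P_1$ the *address* of a block. For $\gamma=1$ and $L=\infty$,
$$u_1=P_1=0.5-\sigma,\qquad u_2=P_2=1.45-0.9\sigma,\qquad P_3=1.805+0.19\sigma .$$
A 4-block has $u_3=0.5-\sigma$ and next address $-\sigma$. A 6-block has
$$u_3=P_3,\quad u_4=P_4=1.1745+1.071\sigma,\quad P_5=0.25205+0.7739\sigma,\quad u_5=\tfrac{349}{1800}+1.19\sigma,$$
and next address $1.19\sigma-\frac{551}{1800}$.

We call a 4-block *valid* if $|\sigma|\le0.2$, and a 6-block *valid* if $0\le\sigma\le0.139$. In a sequence of valid blocks the orbit inequalities hold strictly. They therefore persist for $\gamma$ near $1$ and $L$ large.

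**Lemma 4.1.** *Let $L$ be large. To each $\omega\in\{4,6\}^{\mathbb N}$ and each initial address one can assign consecutive blocks of lengths $\omega_1,\omega_2,\dots$ with the following properties.*

*(a) The entries of a block and the next address are affine functions of its address. These functions depend only on the letters of $\omega$ from that block on, and are within $O(1/L)$ of those for $L=\infty$.*

*(b) Suppose the first $m$ addresses lie in $[-1,1]$. Changing $\omega$ after its first $m+k$ letters changes the first $m$ blocks and the next address by at most $(C/L)^{k+1}$.*

*Proof.* Solving (1) expresses a block and the next address $\sigma'$ affinely in $\sigma$ and $u_{n+1}/L$. Imposing $u_{n+1}=\ell'(\sigma')$, with $\ell'$ affine, thus gives $u_1=\ell(\sigma)$ with $\ell$ affine. The map $\ell'\mapsto\ell$ preserves the set of affine functions with coefficients in $[-2,2]$, and contracts it by $O(1/L)$. Composing these maps along $\omega$ defines a limit $\ell_\omega$, and we put $u_1=\ell_\omega(\sigma)$. This proves (a). Address maps have slopes of modulus at most $2$, so (b) follows by summing a geometric series. ∎

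**Lemma 4.2.** *Let $M\ge1.835$ and $N\ge1.8$, and suppose all blocks are valid. Started at $(u,v,w)=(0,\,M+u_1/L,\,N-u_{-1})$, the first neuron follows the blocks exactly. The output changes, in a single step, by $\rho(P_3-M)$ in a 4-block and by $-\rho(u_3-N)$ in a 6-block.*

*Proof.* By the formulas above, no other value reaches its threshold. A clip of $v_3$ in a 4-block can affect only $u_4$, which becomes $\rho(L(u_3-M))=0$. A clip of $w_4$ by $d$ in a 6-block lowers $v_5$ by $\gamma d$ and leaves it positive. This can affect only $u_6$, which becomes $\rho(L(u_5-P_5-\gamma d))=0$. ∎

### 4.3 Loops

A *loop* is a word $4^{2i}\,6\,4^{2j+1}$. As $\gamma\to1$, with $L=\infty$, loops approximate every address map
$$\sigma\mapsto\beta\big(\tfrac{551}{1800}-1.19\,\alpha\sigma\big),\qquad \alpha,\beta\in(0,1).$$
We specify six loops by following the address $0.14$.

| Loops | Address of the 6-block | Final address | Slope |
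|---|---|---|---|
| two contracting | $0.12$ | $0.14\pm0.0002$ | in $(-0.88,-0.87)$ |
| two expanding | $0.135$ | $0.14\pm0.001$ | in $(-1.12,-1.09)$ |
| $K_+$ | $0.1$ | $0.14$ | negative |
| $K_-$ | $0.138$ | $0.14$ | negative |

Let $I:=[0.138,0.142]$ and $I_0:=[0.139,0.141]$. The following properties hold with room to spare. After fixing $\gamma$ near $1$ and then $L$ large, they hold whatever word follows the loop.

- **(L1)** Both contracting loops map $I$ into $I$, and their images of $I_0$ cover $I_0$.
- **(L2)** Each point of $I$ is mapped to within $0.0013$ of $0.14$ by one of the expanding loops.
- **(L3)** When these four loops are entered in $I$, all blocks are valid, the 4-blocks have addresses below $0.17$, and the 6-block has address below $0.137$.

Fix a contracting loop $c$. For a word $C$ of contracting loops, let $\Phi^\pm_C$ be its address map when it is followed by $K_\pm c^\infty$.

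**Lemma 4.3.** *There are $g_\pm$ within $10^{-4}$ of $0.14$ with the following property. For every word $C_0$ of contracting loops, every nondegenerate interval $V\subset I$ and either parity, some word $C$ of contracting loops extends $C_0$, has a number of loops of that parity, and satisfies $g_\pm\in\Phi_C^\pm(V)$.*

*Proof.* By Baire's theorem, it suffices to show that for $V$ open the union of the sets $\Phi_C^\pm(V)$ is dense in $I_0$. Given $g\in I_0$, use (L1) to choose $k$ loops backwards in time, keeping the preimage of $g$ in $I_0$. Then prepend $C_0$. The resulting image of $V$ lies within $0.88^k|I|$ of $g$. ∎

We now set the thresholds. Enter $K_+c^\infty$ at $g_+$, and let $M\approx1.841$ be the value of $P_3$ in the second 4-block after the 6-block. This block has address about $0.187$, which exceeds the other addresses in $K_+$ by a margin independent of $L$. Enter $K_-c^\infty$ at $g_-$, and let $N\approx1.831$ be the value of $u_3$ in the 6-block of $K_-$.

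By (L3) and Lemma 4.2, contracting and expanding loops leave the output unchanged. A loop $K_\pm$ entered near $g_\pm$ changes it only in the block just singled out.

### 4.4 Adding hinge functions

We start at the address $0.14+10^{-4}x$. For every $\omega$, the initial state is then nonnegative and affine in $x$, as Definition 2.1 allows.

A finite word $W$ is *ready* if, for every continuation, its blocks are valid and the next address is an affine map $[-1,1]\to I$ with slope of modulus at least $10^{-4}$. It has *output $Y$ up to $\delta$* if, for every continuation, the output at its end is uniformly within $\delta$ of the function $Y$. The empty word is ready, with output $0$.

**Lemma 4.4.** *For every $\eta>0$ there is $\kappa_0>0$ such that the following holds. Let $W$ be ready with output $Y$ up to $\delta$. Let $x_0\in[-1,1]$, $\epsilon_1,\epsilon_2\in\{\pm1\}$ and $\delta'>0$. Then $W$ has a ready extension, during which the output changes at most once, with output $Y'$ up to $\delta'$, where*
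$$\big\|Y'-Y-\epsilon_1\kappa\,\rho(\epsilon_2(\cdot-x_1))\big\|_\infty\le\delta$$
*for some $\kappa\in[\kappa_0,\eta]$ and $|x_1-x_0|\le\eta$.*

*Proof.* Let $\pm$ be the sign of $\epsilon_1$, and take $C_0=c^k$ with $k$ large in terms of $\eta$. By Lemma 4.1(b), the address after $W$ varies by less than $10^{-4}\eta/2$ among continuations beginning with $C_0$. Cover $I$ by finitely many intervals $V$ shorter than $10^{-4}\eta/2$. For each of them and each parity, fix a word $C$ from Lemma 4.3.

Choose $V$ containing the address of $x_0$ after $W$ under the continuation $c^\infty$. Under $WCK_\pm c^\infty$, the loop $K_\pm$ is entered at $g_\pm+\kappa'(x-x_1)$ with $|x_1-x_0|\le\eta$. Here $|\kappa'|\le0.88^k|I|$. Also $|\kappa'|$ is bounded below, because only finitely many words $C$ are used. The parity selects the sign of $\kappa'$. By the choice of thresholds, $K_\pm$ adds the required hinge. Let $Y'$ be the resulting output.

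Append so many copies of $c$ to $WCK_\pm$ that, by Lemma 4.1(b), no later letter can change this output by more than $\delta'$. Then append expanding loops, choosing each by (L2) from the address of $x=0$, until the slope first exceeds $2\cdot10^{-4}$ in modulus. Addresses and slopes are evaluated here under the continuation $c^\infty$. Other continuations alter them by $O(1/L)$, so all addresses between loops stay in $I$ and the final word is ready. ∎

*Proof of Theorem 3.1.* We apply Lemma 4.4 infinitely often, with $\delta'=2^{-i}$ in the $i$th application, and group the applications into stages.

Suppose stage $k$ begins with output $Y$. Approximate $f-Y$ to within $1/k$ by $\sum_{l=1}^n\beta_l\psi_l$, where $n\ge1$, $\beta_l>0$, and each $\psi_l$ has the form $\pm\rho(\pm(x-x_0))$ with $x_0\in[-1,1]$. Such sums include all continuous piecewise affine functions. Perform $R$ rounds. In round $r$, for each $l$, add hinges approximating $\psi_l$ until their total weight in this stage is at least $r\beta_l/R$. This takes finitely many applications, since $\kappa\ge\kappa_0$.

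Take $R$ large and $\eta$ small. The output then stays within $2/k+\Delta_k$ of the segment from $Y$ to $f$, and ends that close to $f$. Here $\Delta_k\to0$ is twice a tail of $\sum_i2^{-i}$. Hence $y_t\to f$ uniformly for the infinite word so constructed. Validity of the blocks bounds $u,v,w$, and the bound on $e$ follows. ∎

## 5 Lower bound on the hidden dimension

The notation from here on is independent of Section 4.

### 5.1 Generic targets

The first property below is in the spirit of the Schanuel property of generic functions [8].

**Lemma 5.1.** *Every $f$ in a residual subset of $C([-1,1])$ has the following properties.*

- ***(G1)** For each finitely generated field $K\subset\mathbb R$, there is an interval $J$ such that $1$ and the values $f(x)$, $x\in J\cap K$, are linearly independent over $K$.*
- ***(G2)** The variation of $f$ is infinite on every interval, and $f$ agrees with each affine function only on a null set.*

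*Proof.* Suppose (G1) fails for a field $K$ of transcendence degree $r$. Then $r+1$ disjoint intervals yield relations $\sum_k\alpha_{ik}f(x_{ik})=\beta_i$, for $0\le i\le r$, with nonzero $\alpha_{ik}$ and distinct $x_{ik}$. The tuple $(\alpha,\beta,x)$ lies on a variety over $\mathbb Q$ of dimension at most $r$. All such tuples are covered by countably many compact sets $V$ of Hausdorff dimension at most $r$, on which the $\alpha_{ik}$ are nonzero and the $x_{ik}$ range over disjoint closed intervals.

For each $V$, the functions that satisfy the relations at some point of $V$ form a closed set. To see that it has empty interior, perturb a Lipschitz $f$ by a constant $t_i$ on the interval containing $x_{i1}$, and by zero on the other intervals. The bad vectors $t\in\mathbb R^{r+1}$ form a Lipschitz image of $V$, which is a null set.

For (G2), consider the functions with variation at most $n$ on a given rational interval. Consider also those that agree, on a set of measure at least $1/n$, with an affine function whose coefficients are bounded by $n$. These sets are closed, and they miss the dense set of sufficiently steep zigzag functions. ∎

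Assume from now on that such an $f$ is the uniform limit of a three-neuron RNN. Smaller networks are included by adding constant neurons. Let $K$ be the field generated by the weights, and take $J$ from (G1). Write
$$A:=A_h,\quad \mathcal Ah:=Ah+b_h,\quad z_t:=\mathcal Ah_{t-1},\quad Y(h):=c\cdot h+c_0,\quad g:=Y\circ\mathcal A-Y,$$
where $Y$ is the readout. Coordinates are denoted by $h^k$ and unit vectors by $e_k$. We call $Y(h)$ the *level* of $h$, and we call vectors in $\ker c$ *horizontal*. Any neuron that feeds neither the output nor another neuron is replaced by the constant $1$.

### 5.2 Walls, runs and breaks

To *localize* is to shrink $J$ and discard finitely many initial times. An event is *recurrent* if, for every $T$, it occurs after time $T$ for a dense set of $x\in J$. A nonrecurrent event can be eliminated by localizing.

**Lemma 5.2.** *If $L$ is a line defined over $K$, then the event $h_t(x)\in L$ is not recurrent on any subinterval.*

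*Proof.* Suppose it is recurrent on $J'$. Then $Y$ is nonconstant on $L$, and every point of $L$ with level in $f(J')$ is a limit of arbitrarily late states. By uniform convergence, the output is constant along the orbit of such a point.

Some state $h_t(x)$ lies on $L$ with level in the interior of $f(J')$. Since $h_t$ is piecewise affine over $K$, we may take $x\in K$. Then $f(x)=y_t(x)\in K$, contradicting (G1). ∎

We localize so that no state lies on a coordinate axis. Then at most one coordinate of $z_t$ is nonpositive.

The *wall* $H_k:=\{h^k=0\}$ is *hit* at time $t$, with *depth* $-z_t^k$, if $z_t^k<0$. After localizing, each wall is either never hit or recurrently hit. In the second case we call it *active*. By (G2), some wall is active, $Y$ is nonconstant on each active wall, and almost every input has infinitely many hits.

A *run* is the part of an orbit between two consecutive hits. The time since its start is its *age*. A run starting on $H_k$ has a *break* on an active wall $H_l$ at age $n$ if $h^l\circ\mathcal A^n$ vanishes at its start, but not identically on $H_k$. The start then lies on the $K$-line
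$$B_{kln}:=H_k\cap\mathcal A^{-n}H_l .$$

**Lemma 5.3.** *After localizing, there are active walls $H_i,H_j$, possibly equal, and a parity such that all $x$ in a residual subset of $J\setminus K$ satisfy the following.*

- ***(T1)** The limit $y:=f(x)$ is not in $K$. The orbit hits each active wall infinitely often and visits each $K$-line finitely often.*
- ***(T2)** The orbit has a sequence of runs from $H_i$ to $H_j$ whose lengths $n$ have the given parity and tend to infinity, and whose final depths tend to zero.*
- ***(T3)** For $n$ of this parity, no point $a\in H_i$ of level $y$ satisfies $\mathcal A^2a=a$ and $\mathcal A^na\in H_j$.*

We call these inputs *typical*, and the runs in (T2) *critical*.

*Proof.* Property (T1) follows from Baire's theorem and Lemma 5.2.

Take an open interval on which some late $h_t$ is affine and is a hit. The subsequent states remain affine there, with a common pattern of hits, until a coordinate of some $z_{t'}$ changes sign. By (G2) this must happen, and the zero is a break. So breaks of this kind are recurrent. After localizing, those with fixed walls $(i,j)$ and a fixed parity of age are recurrent.

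By Lemma 5.2, they remain recurrent if we discard those of bounded age. Next to each of them is an open set of inputs whose run ends with arbitrarily small depth. Baire's theorem gives (T2).

Finally, the points $a\in H_i$ with $\mathcal A^2a=a$ and $\mathcal A^na\in H_j$ form an affine $K$-subspace. It is contained in all the lines $B_{ijn}$ just used. By Lemma 5.2 it is not a line, so it is empty or a single $K$-point. This gives (T3). ∎

### 5.3 Symmetries

A *symmetry* is a one-parameter group that commutes with $\mathcal A$, preserves every active wall, and is of one of two kinds.

- It consists of the dilations about a point $o\in K^3$. We then put $X(h):=h-o$, $\chi:=Y-Y(o)$ and $\mathcal Y:=\log|\chi|$.
- It consists of the translations along some $v\in K^3$ with $c\cdot v=1$. We then put $X:=v$, $\chi:=1$ and $\mathcal Y:=Y$.

Given a symmetry, we localize so that $\chi$ stays away from zero. On each active wall, the group orbits are labelled by a coordinate $q=\ell/\chi$, with $\ell$ affine over $K$.

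**Lemma 5.4.** *In the presence of a symmetry, distinct hits $(t,x)\neq(t',x')$ of the same wall have distinct values of $q$.*

*Proof.* Hits are open conditions, and $q(h_t(x))$ is piecewise Möbius over $K$. A coincidence therefore yields one with $x,x'\in K$. The two futures differ by a group element defined over $K$, so $f(x)$ is the image of $f(x')$ under that element. By (G1), $x=x'$ and the element is the identity. The orbit is then periodic, so $f(x)\in K$, again contradicting (G1). ∎

For a run of length $n$, let $w$ be a horizontal vector tangent to its initial wall. Let $\Pi$ be the coordinate projection onto its final wall. We denote by $w^\sharp$ the horizontal vector that equals $\Pi A^nw$ modulo $X$ at the end of the run.

**Proposition 5.5.** *For every typical $x$ outside a meagre set, there are a symmetry, a number $N$ and a compact set $Q$ with the following properties. All runs of $x$ that start after time $N$ and have length at least $N$ start in $Q$, and one of two alternatives holds.*

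- ***(I)** These runs also end in $Q$ and satisfy $\max_{m\le n}|A^mw|\le N(|w|+|w^\sharp|)$.*
- ***(II)** We have $g\equiv0$, and the nonzero $c_k$ of the active walls have one sign. Moreover, there is $\theta<1$ such that any run of any input that starts in $Q$, has a break at age $n$, and changes the output by at most $1/N$, changes it by at most $N\theta^n$.*

*Proof.* See Appendix A. ∎

### 5.4 Proof of Theorem 3.2

The data in Proposition 5.5 can be taken from a countable family. So the same data work on a dense subset of some interval. They then work for all $x\notin K$ in that interval, because at such points the pattern of hits up to any given time is locally constant.

We localize to this interval, eliminate breaks of age less than $N$, and arrange that every input is a hit at the initial time. Write $\mathcal Y_t:=\mathcal Y(h_t)$ and $q_t:=q(h_t)$. We show that the variation of $\mathcal Y_t$ is bounded in $t$, which contradicts (G2).

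**Alternative (I).** Write $\partial_xh_t=\mathcal Y_t'\,X(h_t)+w_t$ with $w_t$ horizontal. At a hit we have $|w_t|\asymp|q_t'|$. Lemma 5.4 therefore gives, for every $R$,
$$\sum_t\int_{\{x:\ \text{hit at }t,\ |q_t|\le R\}}|w_t|\,dx<\infty.\tag{2}$$

The Jacobian $D_m$ of the first $m$ steps of a run carries $X$ to $X$. For a run starting at time $t$, it follows that
$$\mathcal Y'_{t+m}-\mathcal Y'_t=c\cdot D_mw_t/\chi(h_{t+m}).$$
If its length is $n\ge N$, this is $O(|w_t|+|w_{t+n}|)$, and both ends lie in $Q$. If $n<N$, it is $O(|w_t|)$. In that case it is nonzero only if the start lies in a fixed bounded set, because the outputs are bounded. Summing over runs and using (2) bounds $\int|\mathcal Y_t'|\,dx$ uniformly in $t$.

**Alternative (II).** The increments $\Delta_t:=\mathcal Y_t-\mathcal Y_{t-1}$ are continuous in $x$ and have one sign. Suppose $\Delta_t(x)\ne0$ and the run ending at $t$ has no break. Then, near $x$, $\Delta_t$ is a monotone function of the initial $q$ of that run. By Lemma 5.4, this $q$ is monotone in $x$. Hence, with $J=[x_1,x_2]$,
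$$\operatorname{Var}\Delta_t\le|\Delta_t(x_1)|+|\Delta_t(x_2)|+2\sum_{\text{breaks }x}|\Delta_t(x)|.$$
The endpoint terms telescope when summed over $t$. A run with a break starts in $Q$, by approximation with inputs outside $K$. Each line $B_{kln}$ carries a single value of $q$, so by Lemma 5.4 it is used at most once. The breaks thus contribute $O(\sum_n\theta^n)$ in total. ∎

## Appendix A. Classification of long runs

This appendix proves Proposition 5.5. Fix a typical input with limit $y$. The symbol $o(1)$ refers to time tending to infinity and, for "long" runs, to their length doing so as well. We pass to subsequences freely. Convergence of the output gives
$$g(h_t)+c\cdot(h_{t+1}-z_{t+1})\to0.\tag{3}$$

Two facts are used throughout. First, an affine function over $K$ that vanishes at $y$ vanishes identically. Second, the orbit can neither stop hitting an active wall nor have bounded run lengths.

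### A.1 Hits near a cycle

A *cycle* is a pair $\{a,\mathcal Aa\}$ of points of level $y$ in the orthant, with $\mathcal A^2a=a$. Fixed points are allowed.

**Lemma A.1.** *Suppose a sequence of hits converges to a point of a cycle. Then there is a fixed neighborhood of the cycle such that, boundedly many steps after each of these hits, one of the following happens.*

*(a) A run starts that does not end while it stays in the neighborhood.*

*(b) The orbit repeats a fixed pattern of hits, with zero output increments and geometrically growing distance from the cycle, until it leaves the neighborhood.*

*Proof.* Consider the equations $\mathcal A^2a=a$ and $g(a)=0$, together with those for the vanishing coordinates of $a$ and $\mathcal Aa$. Since $y\notin K$, they hold along a line $L\ni a$ transverse to the levels. Near the cycle, the dynamics modulo $L$ and $\mathcal AL$ is planar and positively homogeneous.

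Hits lie on finitely many rays of this planar system. Each ray leads either to no further hit, which gives (a), or to another ray after a fixed number of steps. In the absence of (a), the sequence of rays becomes periodic. Its multiplier exceeds $1$, since otherwise the orbit would follow it forever. The output increments scale with the distance and tend to zero, so they vanish. ∎

### A.2 The case $g\not\equiv0$

Let $E$ be the common zero set of $g\circ\mathcal A^k$ for $0\le k\le3$. It is $\mathcal A$-invariant by Cayley–Hamilton. By (3), long runs stay within $o(1)$ of $E_y:=E\cap\{Y=y\}$. If $E_y$ were a point, it would violate (T3). So $E_y$ is a line, $E=\{g=0\}$ is a plane, and $g\circ\mathcal A=\nu g$ for some $\nu$.

No active wall contains $E_y$. Such a wall would equal $E$, and an invariant wall cannot be hit twice.

Alternative (b) of Lemma A.1 is impossible here. At each hit of the pattern $g\ne0$, so the next step must also be a hit. These hits persist under scaling, and no other wall can be hit at the same time. The pattern would therefore continue forever.

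Critical runs start near $a:=E_y\cap H_i$ and end near $b:=E_y\cap H_j$. In the coordinate $h^i$, the map $\mathcal A$ acts on $E_y$ as $\zeta\mapsto\lambda\zeta+\beta$. Long runs follow this map in $\{\zeta\ge0\}$, with an error $o(1)$ per step.

**Suppose $a$ is not fixed**, so that $\beta>0$. For $\lambda\ge1$ the run would drift to infinity, and for $\lambda<-1$ it would end within two steps. For $|\lambda|<1$ the point $b$ is fixed, and Lemma A.1(a) yields a run that stays near $b$ forever. Thus $\lambda=-1$.

Long runs then stay near the segment $[a,\mathcal Aa]$, which lies in the orthant. So they start and end near its endpoints. By (T3), $b\neq\mathcal A^na$. Hence no affine function that changes sign under $\mathcal A$ separates $a$ from $\mathcal Aa$, and $A$ has a Jordan block at $-1$. By Lemma A.1, each long run is followed within bounded time by another. So all hits approach the cycle, and $g(h_t)\to0$. This is a shear, treated in A.6.

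**Suppose $a$ is fixed.** Then $b\neq a$ by (T3), which forces $\lambda\ge1$. If $\lambda=1$, then $\mathcal Ah-h=g(h)v$ for a fixed vector $v$. A run would move the state by its output change times $v$, which is $o(1)$. So $\lambda>1$.

Now $\mathcal Ab$ lies strictly beyond $H_j$, so $c_j=0$ by (3). Let $b_1:=\rho(\mathcal Ab)$. The vector $e_j$ is not parallel to $E_y$, because $h^i$ varies along $E_y$. Hence $g(b_1)\ne0$. The third wall $H_k$ does not contain $a$, since $Y=c_0$ on $H_i\cap H_k$. Therefore every long run starts on $H_i$ near $a$ and ends on $H_j$ near $[b,b_1]$.

Along critical runs, the direction of $A^nw$ tends to that of $E_y$. So either $|\nu|<\lambda$ or $A$ has a Jordan block at $\lambda$, and the same limit holds along all $n$. Consequently $\max_{m\le n}|A^mw|\le C|\Pi A^nw|$, and $\Pi A^nw$ is asymptotically horizontal. This gives (I) as soon as there is a symmetry.

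The line $E\cap H_i$ consists of fixed points. It meets $H_j$ or is parallel to it. This gives a group that preserves $H_i$, $H_j$ and $E$. Suppose $H_k$ is active and is not preserved. Then $c_i$ and $c_k$ both have the sign of $y-c_0$, say positive. The output increment $g+c\cdot\rho(-\mathcal A\,\cdot)$ is therefore convex, and it vanishes at limit points of the orbit. In particular, $g\le0$ at these points.

A limit point on a group-invariant $K$-line cannot be mapped strictly beyond $H_k$. Otherwise $g=c_k\,h^k\circ\mathcal A$ along that line, which would make $H_k$ invariant. Likewise $\mathcal Ab\notin H_k$. So the increment equals $g<0$ on $[b,b_1]$ just beyond $b$, and its only zeros on this segment are $b$ and $b_1$. Every long run thus leads to $b_1+o(1)$, and then to a hit near a point $b_2\in H_i$.

If $b_2\ne a$, then $g(b_2)<0$, so $H_i$ is hit again. The ray from $a$ through $b_2$ is then mapped into itself or onto $a$. The first possibility gives hits at every later step, and the second contradicts (T1). So $b_2=a$, and Lemma A.1(a) starts the next long run. Hence $H_k$ is eventually never hit, a contradiction.

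### A.3 The case $g\equiv0$: rotations and shallow hits

Call an active wall *loud* if $c_k\ne0$ and *silent* otherwise. By (3), loud hits have depth $o(1)$. By (G2), some wall is loud. Since $Y$ is nonconstant on that wall, at most one $c_k$ vanishes.

Let $\lambda,\mu$ be the eigenvalues of $A$ on $\ker c$, with $|\mu|\le|\lambda|$. Put $\tau:=\lambda+\mu$ and $\delta:=\lambda\mu$.

**Nonreal eigenvalues.** Let $\zeta$ be a nonzero complex affine function with $\zeta\circ\mathcal A=\lambda\zeta$. Each active coordinate is a positive multiple of $R_k(Y)+\operatorname{Re}(\beta_k\zeta)$, with $R_k$ affine and $|\beta_k|=1$. Nonnegativity during a critical run gives $R_k(y)>0$, and $|\zeta|\asymp1$ at both ends. Hence $|\lambda|=1$. The rotation is irrational, since the runs end late.

By equidistribution, $|\zeta|=R_i(y)+o(1)$ on critical runs, and $R_i(y)=\min_kR_k(y)$. While the excess $|\zeta|-R_i(Y)$ is small, only walls with $R_k(y)=R_i(y)$ can be hit. Near such a hit, the gradient of the excess is close to a negative multiple of $e_k$, so clipping lowers the excess. Thus the excess stays small forever, and $R_k(y)=R_i(y)$ for all active walls.

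The ratio $R_k/R_i$ is a Möbius function. If it is nonconstant, this equality holds for only one $y$, and we discard the corresponding meagre set of inputs. So all $R_k$ coincide. The line of fixed points then meets all active walls in one point, or is parallel to all of them. This gives a symmetry. Alternative (I) holds because the orbit and the powers $A^n$ are bounded.

From now on the eigenvalues are real.

**The trace is nonzero.** If $\tau=0$, then $h^k\circ\mathcal A^2=\lambda^2h^k+\beta_k(Y)$ for every $k$. Critical runs end, so $\beta_j(y)<0$. Within two steps of such an end, there is then a hit with depth bounded below. That hit is on a silent wall with $\beta_k(y)<0$. But such a wall is hit at least every second step from then on. So $\tau\ne0$, and $\tau$ has the sign of $\lambda$.

**Autonomous walls.** Call an active wall *autonomous* if $h^k\circ\mathcal A=\alpha h^k+\beta(Y)$. If $\beta(y)\le0$, the coordinate stays at zero after a hit, and the wall is hit always or never. If $\beta(y)>0$, the hits stop for $\alpha>-1$ and occur every second step for $\alpha<-1$. Thus $\beta(y)>0$ and $\alpha=-1$.

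Each hit of an autonomous wall therefore has depth $o(1)$ and directly follows a change of level. In particular, $H_j$ is not autonomous. So $h^j$ is nonconstant along every horizontal eigenvector.

**Suppose all depths tend to zero.** Then $h_{t+1}=\mathcal Ah_t+o(1)$. The stable component converges, and the unstable component is an exact solution plus $o(1)$. If this exact solution were not the equilibrium, then $|h_t^j|\to\infty$, which is impossible. If no eigenvalue has modulus $1$, the orbit converges to a fixed point, contradicting (T3).

If exactly one eigenvalue has modulus $1$, the orbit approaches an invariant line. A nonzero translation on that line would again give $|h_t^j|\to\infty$. So $\mathcal A^2$ is the identity on it. The neutral coordinate is conserved up to sign along runs, which contradicts (T3).

Hence $\lambda=\mu=\pm1$, with a Jordan block. Now $h^j_{t+2}-2h^j_t+h^j_{t-2}$ tends to a constant, which must be zero. So $\mathcal A^2$ is a shear fixing a plane $E=\{\omega=0\}$, where $\omega\circ\mathcal A=\pm\omega$.

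At a hit of a nonautonomous wall, nonnegativity two steps earlier and two steps later gives $\omega=o(1)$. At a hit of an autonomous wall, $|\omega|$ is bounded below. Since $|\omega|$ changes only at hits, and by $o(1)$, no wall is autonomous and $\omega(h_t)\to0$. All hits therefore approach endpoints of the interval $\{h\in E: Y(h)=y,\ h\ge0,\ \mathcal Ah\ge0\}$. By (T3), this interval has two distinct endpoints. This is again a shear, treated in A.6.

### A.4 The case $g\equiv0$: deep hits

Suppose the depths do not tend to zero. Then there is a silent wall, say $H_1$, which is not autonomous. Put $\alpha:=A_{11}$ and $p:=h^1\circ\mathcal A-\alpha h^1$. Then $(h^1,p,Y)$ are affine coordinates, clipping at $H_1$ preserves $p$, and
$$\mathcal A(h^1,p)=\big(\alpha h^1+p,\ \kappa h^1+sp+\beta(Y)\big).$$
Here $\kappa\ne0$, because neuron 1 feeds another neuron. So both $h^1$ and $p$ vary along every horizontal eigenvector. On each level, a loud wall is an upper or a lower bound on $p$.

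Write $r_t:=z_t^1$, $r^\pm:=\rho(\pm r)$ and $\beta:=\beta(y)$. Then
$$p_t=sr_t-\delta r_{t-1}^++\beta+o(1),\qquad r_{t+1}=\tau r_t^+-sr_t^--\delta r_{t-1}^++\beta+o(1).\tag{4}$$
An *excursion* is the part of the orbit between consecutive silent hits. There are arbitrarily long excursions. Counting time from the start of one,
$$r_n=u_np_0+\sum_{k<n}u_k(\beta+o(1)),\qquad u_n:=\sum_{k=0}^{n-1}\lambda^k\mu^{n-1-k}.\tag{5}$$
For $n\ge1$, $u_n$ is nonzero with the sign of $\lambda^{n-1}$. We narrow down the parameters in five steps.

**Step 1: If $0<\lambda\le1$ and $|\mu|<1$, an excursion of length $n\geq2$ ends with $|p_n|\le C|\beta|+o(1)$.** Put $\epsilon:=|\beta|+o(1)$. From $r_n<0$ we get $0\le u_np_0\le\epsilon\sum_{k<n}u_k$. Hence
$$r_n-\lambda r_{n-1}=\mu^{n-1}p_0+O(\epsilon)=O(\epsilon).$$
Since $r_n<0\le r_{n-1}$, both are $O(\epsilon)$, and (4) applies.

**Step 2: $\beta\neq0$.** Suppose $\beta=0$, and let $O$ be the fixed point $h^1=p=0$.

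First let $\lambda=\mu=1$, so that $s\ne1$. The velocity $v_t:=r_{t+1}-r_t^+$ changes only at hits, and $p_{t+1}-p_t=(s-1)v_t+o(1)$. At a loud hit $p$ is extremal, so $v_t=o(1)$. An excursion with $p_0\ge0$ can end only after a loud hit, and hence ends at $O+o(1)$ with depth $o(1)$. At most one further silent hit follows immediately, or else they would continue forever. So all depths tend to zero, contrary to assumption.

In the other cases, silent hits cannot accumulate at $O$. A pattern as in Lemma A.1(b) has only silent hits. By (5), they come at most two steps apart, as dictated by the sign of $p$. A growing pattern of this kind survives the errors in (4) forever. A run as in Lemma A.1(a) can leave $O$ only along an eigenvector with eigenvalue greater than $1$. It must end on a loud wall, and the next step would cross that wall with depth bounded below.

So $|p_0|$ is bounded below. If $\lambda<0$, all excursions have length at most $2$. If $\lambda>1$, those with $p_0>0$ never end. If $0<\lambda\le1$, Step 1 gives a contradiction.

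By (5), the existence of long finite excursions now requires $\beta\lambda<0$. If $|\lambda|>1$, put $p_*:=\beta/(1-\lambda)>0$. Then
$$r_n=u_n(p_0-p_*+o(1))+p_*(1+\mu+\dots+\mu^{n-1}).$$
So long excursions have $p_0\to p_*$, and $r_2\ge0$ gives $\mu\ge-1$.

**Step 3: $\mu<1$.** If $\mu\ge1$, the heights of long excursions tend to infinity.

Suppose $\lambda>0$. Then $s<0$, since otherwise (4) makes every step after a silent hit another silent hit. So, at times with $r_t\ge0$, $p_t$ is at most $\beta+o(1)<0$ and is unbounded below. But $p_0\ge0$ in long excursions. Neither an upper nor a lower loud wall can be hit, a contradiction.

Suppose $\lambda<-1$. If $s\ge0$, then at times with $r_t\ge0$, $p_t$ is at least $\beta+o(1)>p_*$ and is unbounded above. This gives the same contradiction. If $s<0$, then $p$ is bounded at silent hits. Indeed, a large negative value is followed by a large positive one, and that grows forever by the factor $s\tau-\delta>1$ in excursions of length two.

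On the other hand, $r_{t+1}-\lambda r_t\to\infty$ along critical runs. If $j=1$, they end with $r_t=o(1)$, so $p_t\to\infty$, which was just excluded. If $H_j$ is loud, they end with $p_t$ bounded and $r_t\to\infty$. Then $|p_{t+1}|\to\infty$, so $t+1$ is not a silent hit, and $p_{t+2}=\tau p_{t+1}+O(1)$. Since $\tau<0$, one of these two values violates the wall $H_j$.

**Step 4: If $|\lambda|\le1$, then $\lambda=\mu=-1$.** Let $0<\lambda\le1$. Immediately repeated silent hits obey $p\mapsto sp+\beta+o(1)$, and they stop only if $s<0$. Together with Step 1, this bounds $p_0$. Then (5) bounds the lengths of excursions.

For $-1<\lambda<0$, the inequality $r_2\ge0$ bounds $p_0$. A long excursion then approaches a fixed point with $h^1>0$ and cannot end.

For $\lambda=-1$ and $|\mu|<1$, we have $r_t+r_{t+1}\to\beta/(1-\mu)$ in long excursions. They end near the cycle through $(0,\beta/(1-\mu))$. Since the powers of $A$ are bounded, a run as in Lemma A.1(a) never ends. Since $u_n<0$ for even $n$, a pattern as in (b) consists of excursions of length two with $p_0>\beta/(1-\mu)$. It continues forever.

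**Step 5: The two remaining cases.**

*The shear $\lambda=\mu=-1$.* In an excursion, $r_{t+1}+2r_t+r_{t-1}=\beta+o(1)$, so $r_t$ is bounded. In a long one, this forces $r_t+r_{t+1}=\beta/2+o(1)$ throughout, because any fixed deviation produces linear growth. So long excursions stay near the segment spanned by the cycle through $(0,p_*)$, where $p_*:=\beta/2$. All their hits approach this cycle.

*The saddle $|\lambda|>1$, $-1\le\mu<1$.* Let $\xi,\eta$ be affine coordinates on the levels with $\xi\circ\mathcal A=\lambda\xi$ and $\eta\circ\mathcal A=\mu\eta$. We claim that long excursions satisfy
$$\xi_0=o(1),\qquad\eta_t=\mu^t\eta_0+o(1).\tag{6}$$
Once $|\xi|$ exceeds a fixed $\epsilon$, with $\eta$ bounded, an excursion ends within bounded time or never.

Only the case $\mu=-1$ of (6) needs proof. There $(0,p_*)$ belongs to the widest cycle on the line $\xi=0$, and no narrower cycle touches an active wall. So every loud hit with $|\xi|\le\epsilon$ has $|\eta|=|\eta_0|+O(\epsilon)+o(1)$. The quantity $\mu^{-t}\eta_t$ changes only at loud hits, and by $o(1)$ each time. This proves (6).

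If $\mu=-1$ and $\lambda>1$, a positive unstable contribution to $r_t$ of fixed size would grow forever, and a negative one would already have ended the excursion. So long excursions stay near the cycle, contradicting (T3). Thus $\mu=-1$ implies $\lambda\le-1$.

### A.5 Existence of a symmetry for deep hits

Divide $h^1$ and $p$ by $|\beta(Y)|$. In these normalized coordinates, $\mathcal A$ followed by clipping at $H_1$ is a planar map $T$ that does not depend on the level. Changing the level while keeping the normalized coordinates defines a group of dilations or translations.

A loud wall has the form $p=\gamma(Y)$, where $\gamma$ is a Möbius function or a constant. The group is a symmetry if every such $\gamma$ is constant. Suppose not, and call the hits of walls with nonconstant $\gamma$ *skew*. Discarding a meagre set of inputs, we may assume that $y$, and hence $\gamma(y)$, is transcendental over $K$.

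**Step 1: Skew hits are followed within bounded time by silent hits.** Suppose they occur at a fixed age $n$ in their excursions. By (4) and (5), $p_n$ is, up to $o(1)$, an affine function of $p_0$ over $K$ with slope
$$s_n:=su_n-\delta u_{n-1}.$$
So $s_n\ne0$, and $p_0$ has a transcendental limit. This limit differs from $p_*$, so the excursions have bounded length, say $m\ge2$.

If instead the ages tend to infinity, we are in the saddle case. By (6), $\eta$ has an algebraic limit. So $\xi$ has a transcendental limit, and the excursions end within bounded time.

In both cases they end with depth bounded below, at $p=\phi(y)+o(1)$. Here $\phi$ is an affine function of $\gamma$, taken from a countable family. It is nonconstant, unless $s_m=0$ in the first case.

**Step 2: $s_m\ne0$.** Otherwise $s=\delta u_{m-1}/u_m$. Then $s_2=\delta^2u_{m-2}/u_m\ge0$ and $\lambda\delta s\geq0$. At any silent hit, (4) gives
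$$\tau p_t+\beta=s_2r_t-\delta s\,r_{t-1}^--\delta^2r_{t-2}^++\beta(1+\lambda)(1+\mu)+o(1).\tag{7}$$
The first three terms on the right are nonpositive if $\lambda>0$ or $r_{t-1}\ge0$. If $\lambda<0$ and $r_{t-1}\ge0$, then (7) gives $p_t>0$, so late silent hits are never adjacent. In all cases, therefore,
$$\tau p_t+\beta\le\beta(1+\lambda)(1+\mu)+o(1).$$
For $\mu>-1$ this bound is negative. All late excursions would have length at most $2$, which is impossible.

For $\mu=-1$, we have $\beta=1$ and $p_0\ge p_*-o(1)$, where $p_*=1/|\tau|$. The skew excursions have $\lim p_0>p_*$, so $m=2$ and $s=p_*-1$. By (4), $r_{t-1}\ge0$ implies $r_{t-2}^+\le1/|\tau|+o(1)$. So (7) gives $\lim p_0\le p_*+s^2<1$. The skew hits then occur at $p=1+sp_0+o(1)$, strictly between the values $p_*$ and $1+sp_*$ that $p$ takes on the cycle. No wall lies there, a contradiction.

**Step 3: Conclusion.** For each critical run, take the last skew hit before it and the first skew hit after its start. Let $\phi$ and $\tilde\phi$ be their functions from Step 1. Let $\gamma$ describe the wall of the second hit, which we take to be a lower wall; the other case is symmetric.

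If this situation arises for a nonmeagre set of inputs, then one triple $(\phi,\tilde\phi,\gamma)$ occurs for a dense set of $y$ in an open interval $V$. Identify points of $H_1$ with their coordinate $p$. Since loud depths tend to zero, the $T$-orbit of $\phi(y)$ respects the loud walls of level $y$. By continuity this holds for every $y\in V$.

After the first skew hit, the true orbit lands at $\phi(y')$ with $y'\to y$. From there it crosses no wall with constant $\gamma$, so it follows $T$ exactly until the second skew hit. Consequently, for every $m$, there is a dense open set of $y\in V$ whose $T$-orbit has two properties:

- it satisfies $p<\gamma(y)+1/m$ at some time after $m$;
- it has a silent hit $T^k\phi(y)=\tilde\phi(\psi(y))$ with $k\ge m$ and $|\psi(y)-y|<1/m$.

The function $\Lambda(h):=\liminf_kp(T^kh)$ is $T$-invariant, and $\Lambda(\phi(y))=\gamma(y)$ for residually many $y$. So each piecewise Möbius map $\psi$ is nowhere constant.

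Fix one such $\psi$, with time $k$, restricted to a homeomorphism onto an interval $V'\subset V$. Then $\Lambda\circ\tilde\phi=\gamma\circ\psi^{-1}$ residually on $V'$. Any other such map $\psi_1$ with values in $V'$ therefore satisfies $\psi^{-1}\circ\psi_1=\mathrm{id}$. These maps exist near every point of $V'$ and are arbitrarily close to the identity. So $\psi=\psi_1=\mathrm{id}$.

Thus $T^k\phi=T^{k_1}\phi$ on some interval, with $k_1>k$. The corresponding $T$-orbits are eventually periodic, with a silent hit in each period, so their runs have length at most $k_1$. But true orbits follow some of them through arbitrarily long critical runs. This contradiction shows that the group is a symmetry.

### A.6 Shears satisfy (I)

Shears arose in A.2, A.3 and A.4. In each case there is a plane $E=\{\omega=0\}$ with $\omega\circ\mathcal A=\pm\omega$. Long runs start and end near two distinct $K$-lines $L,L'\subset E$, on walls that meet $E$ in one of these lines. The map $\mathcal A$ fixes both lines pointwise or exchanges them.

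In A.2 and A.3, every active wall contains $L$ or $L'$. Their intersection point, or their common direction, gives a symmetry. In A.4, the symmetry comes from A.5. In all cases $X$ is tangent to both lines.

Consider long runs from $H_k$ to $H_l$, and put $L_k:=E\cap H_k$ and $L_l:=E\cap H_l$. The vector $A^nw$ grows linearly in the horizontal direction of $E$. If $e_l$ is not parallel to $E$, the projection of that direction onto $H_l$ is transverse to $L_l$. Then $|w^\sharp|\asymp n|w|$, and (I) holds.

It remains to exclude $e_l\parallel E$. First note that $\mathcal A^nL_k\neq L_l$. Otherwise $h^l$ would have the same sign at ages $n-2$ and $n$.

If $k\ne l$, then $e_l$ is the direction of $L_k$. So $L_k\neq L_l$, and $\mathcal A^n$ fixes $L_k$ pointwise. Then $\Pi A^ne_l=0$. The run collapses all nearby inputs to one value of $q$, contradicting Lemma 5.4.

If $k=l$, then $\mathcal A$ exchanges the lines and $n$ is odd. We claim that another active wall $H_m$ contains one of the lines. In A.4 this wall is $H_1$, since $\kappa\ne0$ means that $e_1$ is not parallel to $E$. In the other cases, if $H_l$ were the only active wall, then $|\omega(h_t)|$ would be constant and hence zero, contradicting (T1).

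Now $E\cap H_m$ has direction $e_l$, so it equals $\mathcal AL_l$. Hence $h^l\circ\mathcal A=a h^m+a'\omega$ with $a>0$. So $\omega$ has the same nonzero sign at all hits of $H_l$. But a run of odd length reverses this sign, a contradiction.

### A.7 Saddles satisfy (II)

If two loud walls are active, both of their coefficients have the sign of $y-c_0$. By (6), long runs start in a compact set $Q$. When $\mu=-1$, we take $Q$ inside the walls that touch the cycle.

Consider a run from $Q$ with a break at a large age $n$, ending in a shallow loud hit at age $n'$. At age $m$, each normalized active coordinate equals
$$b_m+a\lambda^m\xi_0+a'\mu^m,\qquad |a'\mu^m|\le C\theta^m,$$
for a fixed $\theta<1$. Here $a\ne0$ depends only on the coordinate, and $b_m$ is the value of the coordinate on the fixed point or the cycle. For $\mu=-1$, the bound holds because $a'=O(\xi_0)=O(|\lambda|^{-n'})$.

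Suppose the final coordinate has $b_{n'}=0$. Its value at age $n'$ is $\lambda^2$ times its nonnegative value at age $n'-2$, plus $O(\theta^n)$. So the depth is $O(\theta^n)$.

Otherwise $|\lambda^{n'}\xi_0|\asymp1$. If the breaking coordinate had $b_n=0$, its two exponential terms would cancel at age $n$. Then $\lambda^n\xi_0=O(\theta^n)$, so $n'>n+2$. But the coordinate would have opposite signs at ages $n-2$ and $n+2$, which cannot happen within a run.

So $b_n\ne0$ and $\lambda^n\xi_0=-b_n/a+O(\theta^n)$. It follows that $n'-n$ is bounded, and that the final depth is within $O(\theta^n)$ of one of finitely many constants. For a sufficiently shallow hit, that constant is zero. This proves (II) and completes the proof of Proposition 5.5. ∎
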